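\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsfonts,amssymb,mathtools}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Common Information in Infinite-Horizon Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a finite horizon, the bit rate needed to control a nonlinear stochastic system is known to lie within a logarithmic gap of the minimum directed information, even when the encoder and controller share no randomness. We show that this fails for a single policy that must keep the average cost bounded forever. For every finitely supported law of a pair $(W,U)$ with at least two atoms, we construct a time-invariant polynomial plant with quadratic cost whose minimum directed information rate is $I(W;U)$, but whose minimum stabilizing bit rate lies within a logarithmic gap of Wyner's common information. The former can be one bit while the latter is any prescribed positive integer. Another polynomial plant is stabilized by a single message of mean length at most two bits if a dither is shared, and by no code of any rate without shared randomness. In these plants the noise enters only one state coordinate. For general systems, an integral test gives the exact worst-case growth of the average cost when no randomness is shared.
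\end{abstract}

\section{Introduction}

A controller that sees its plant through a digital link needs a certain number of bits per step to keep the state bounded. For linear plants this number is given by the data-rate theorem~\cite{NE}, and in the Gaussian case it equals the least directed information rate from states to actions that permits a finite cost~\cite{KH}.

Atay, Chandrasekaran, and Kostina~\cite{ACK} extended the role of directed information to arbitrary stochastic systems. At horizon $n$ and average cost $D$, they proved that the minimum bit rate $R_n(D)$ and the minimum normalized directed information $F_n(D)$ satisfy
\begin{equation}\label{eq:ack}
F_n\le R_n\le F_n+\log(F_n+3.4)+2+\tfrac1n .
\end{equation}
Their code is first built from random variables known to both terminals. These variables are then replaced by a single coin, at the price of the term $1/n$. Setting
\[
F_{\rm stab}=\inf_{D<\infty}\limsup_{n\to\infty}F_n(D),
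\]
they deduce that any rate above $F_{\rm stab}+\log(F_{\rm stab}+3.4)+2$ achieves one fixed finite cost at every large horizon~\cite[Prop.~2]{ACK}.

The policy in that statement depends on the horizon. A data-rate theorem asks for one policy that works for all time. Since the term $1/n$ vanishes, one might expect the same bound to hold for such a policy.

In this paper, we show that it does not, and that no bound in terms of directed information alone can replace it. A plant can use its unlimited future to test the joint distribution of its past disturbances and actions. Stabilizing it then amounts to synthesizing a channel, and the rate depends on how much randomness the terminals share.

\subsection{Information measures}

Logarithms written $\log$ are binary, $[n]=\{1,\dots,n\}$, and $X_{[n]}=(X_1,\dots,X_n)$. The directed information is
\[
I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).
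\]
For a finitely supported pair $(W,U)\sim Q$ and $0\le\rho<\infty$, let
\begin{equation}\label{eq:C}
C_Q(\rho)=\min_{W-V-U}\max\{I(W;V),\ I(W,U;V)-\rho\},
\end{equation}
where $V$ ranges over finite random variables given which $W$ and $U$ are independent. The value $C_Q(0)$ is Wyner's common information~\cite{Wyner}. The whole function is the rate of block channel synthesis with $\rho$ shared random bits per symbol~\cite{Cuff,BDHSW}. It equals $I(W;U)$ once $\rho\ge H(U|W)$.

\subsection{System model and problem formulation}

We use the model of~\cite{ACK} on an infinite time axis, and we account for shared randomness. A system consists of standard Borel state and action alphabets, kernels $P_{X_t|X_{[t-1]},U_{[t-1]}}$, and a measurable cost $c(x,u)\ge0$. A \emph{causal kernel} is a sequence $(P_{U_t|X_{[t]},U_{[t-1]}})_{t\ge1}$. Its \emph{information rate} is $\limsup_n\frac1nI(X_{[n]}\to U_{[n]})$.

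A \emph{policy} consists of a sequence $S_1,S_2,\dots$, independent of the randomness driving the system, together with encoder and controller kernels
\[
P_{B_t|X_{[t]},B_{[t-1]},S_{[t]}},\qquad P_{U_t|B_{[t]},U_{[t-1]},S_{[t]}} .
\]
The message $B_t$ is a finite binary string of length $\ell(B_t)$, taken from a prefix-free codebook determined by $(B_{[t-1]},S_{[t]})$. Both terminals may randomize privately. The policies of~\cite{ACK} are those with constant $S_t$. The \emph{rate} and the \emph{randomness rate} of a policy are
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\EE[\ell(B_t)]
\quad\text{and}\quad
\limsup_{n\to\infty}\frac1nH(S_{[n]}),
\]
where the entropy of a nondiscrete variable is infinite.

Write $J_n=\frac1n\sum_{t\le n}\EE[c(X_t,U_t)]$. A kernel or policy is \emph{stabilizing} if $\limsup_nJ_n<\infty$. Let $F_\infty$ be the infimum information rate of stabilizing causal kernels. Truncating such a kernel shows that $F_{\rm stab}\le F_\infty$. Let $R_\infty(\rho)$ be the infimum rate of stabilizing policies with randomness rate at most $\rho$. A lower bound on $R_\infty(0)$ thus also covers any pseudorandom dither generated from a finite seed.

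A \emph{polynomial plant} in $\RR^k$ is a system
\[
X_1=x_0+e_1W_1,\qquad X_{t+1}=\Phi(X_t,U_t)+e_1W_{t+1},
\]
with cost $c(x,u)=\|x\|^2+u^2$. Here $\Phi$ is a polynomial map, $U_t\in\RR$, $x_0$ is fixed, $e_1$ is the first unit vector, and the scalar noise $W_t$ is bounded and i.i.d.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, associates with each finitely supported $Q$ having at least two atoms a polynomial plant for which $F_\infty=I(W;U)$, whereas
\begin{equation}\label{eq:main}
C_Q(\rho)\le R_\infty(\rho)\le C_Q(\rho)+\log\bigl(C_Q(\rho)+3.4\bigr)+2 .
\end{equation}
At $\rho=0$ this has the form of~\eqref{eq:ack}, with common information in place of directed information. For one family of laws we find the rate exactly, and every pair of integers $1\le f\le r$ occurs as $(F_\infty,R_\infty(0))$ (Proposition~\ref{prop:table}). Theorem~\ref{thm:none} gives a polynomial plant with $F_\infty=0$ and $R_\infty(0)=\infty$.

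We also determine what survives. The bound~\eqref{eq:ack} extends to the infinite horizon if shared randomness is unlimited (Proposition~\ref{prop:shared}). It extends without shared randomness for a class of fully actuated plants with Gaussian noise (Proposition~\ref{prop:restart}). For general systems with $F_\infty<\infty$, no shared randomness, and no rate constraint, one can guarantee $J_n=O(g(n))$, for a positive nondecreasing $g$, if and only if $\sum_n1/(ng(n))<\infty$ (Theorem~\ref{thm:growth}).

None of this contradicts~\cite{ACK}, whose general statements concern horizon-dependent policies.

\subsection{Related work}

\paragraph*{Rate-limited control}
The closest work is~\cite{ACK}. Its sequel~\cite{STIC} evaluates $\lim_nF_n(D)$ for systems whose next state depends only on the last action. In linear quadratic Gaussian control, codes with a shared dither~\cite{Tanaka} and without one~\cite{KH} come close to the directed information bound, which remains a converse when randomness is shared~\cite{CTH}. Markov decision theory has examples in which randomization matters under a long-run average criterion~\cite{Feinberg}. There, one decision maker needs only a private coin. We know of no earlier example in which \emph{sharing} randomness changes the minimum stabilizing rate of a noiseless link.

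\paragraph*{Channel synthesis}
The gap between mutual and common information, and its dependence on shared randomness, are well understood when a joint law is prescribed~\cite{Wyner,HJMR,Cuff,BDHSW}. The entropy calculation in our converse follows~\cite{Wyner,Cuff}. What is new is that a quadratic cost and polynomial dynamics can enforce such a prescription. The condition they enforce is a bound on R\'enyi divergence of order $\infty$, which is related to exact common information~\cite{KLE,YT}. That quantity can exceed Wyner's~\cite{YT}. Our scheme avoids the excess by using the plant as a feedback path, an idea found in~\cite{SM}, and by recycling randomness through privacy amplification~\cite{BBCM}.

\paragraph*{Functional representation lemmas}
Our upper bounds use the strong functional representation lemma (SFRL)~\cite{LE} in the form of~\cite{Li25}. Its optimal asymptotic constant was recently found in~\cite{Li26}. Such refinements sharpen the constant in~\eqref{eq:ack} and do not affect the separations proved here.

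\section{Infinite-Horizon Rate Bounds}

\subsection{Converse and achievability bounds}

We first recall the SFRL and record what it gives when shared randomness is free.

\begin{lemma}[{Conditional SFRL~\cite[Thm.~14]{Li25}, \cite[Lem.~1]{ACK}}]\label{lem:sfrl}
If $I=I(X;Y|U)<\infty$, then $Y$ can be realized as $\varphi(X,U,Z)$ with $Z\perp(X,U)$, so that $Y$ is discrete given $(U,Z)$ and $H(Y|U,Z)\le I+\log(I+3.4)+1$.
\end{lemma}

\begin{proposition}[Unlimited shared randomness]\label{prop:shared}
In any system, the state-action law of a causal kernel with information rate $F<\infty$ is induced by a policy of rate at most $F+\log(F+3.4)+2$. This policy is deterministic given $(S_t)$, and its randomness rate may be infinite.
\end{proposition}

This is the first step of the proof of~\cite[Thm.~1]{ACK}, continued for all time; see Section~\ref{sec:pf-growth}. Our main theorem shows that the next step of that proof, which removes the shared randomness, has no infinite-horizon counterpart.

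\begin{theorem}[Common information as a stabilizing rate]\label{thm:main}
Let $(W,U)\sim Q$ have finite support in $\RR^2$ with at least two points. There is a polynomial plant in $\RR^9$ such that:
\begin{itemize}
\item[(i)] every stabilizing kernel or policy has $\sup_t\EE[c(X_t,U_t)]<\infty$;
\item[(ii)] $F_\infty=I(W;U)$;
\item[(iii)] the bounds~\eqref{eq:main} hold for every $0\le\rho<\infty$.
\end{itemize}
The upper bound at $\rho=0$ uses no shared randomness.
\end{theorem}

The proof is given in Sections~\ref{sec:monitor} and~\ref{sec:pf-main}. By (i), the same thresholds apply to mean-square stability in the sense of~\cite{NE}.

\subsection{Stability without a rate constraint}

The plants of Theorem~\ref{thm:main} can be stabilized by sending enough bits. With continuous noise, even this can fail.

\begin{theorem}[No rate suffices]\label{thm:none}
There is a polynomial plant in $\RR^{10}$, with noise uniform on $[0,1]$, such that:
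\begin{itemize}
\item[(i)] a policy with shared randomness has $\sum_{t\ge1}\EE[\ell(B_t)]\le2$ and $\sup_t\EE[c(X_t,U_t)]<\infty$, and $F_\infty=0$;
\item[(ii)] without shared randomness, $R_n(D)\le6/n$ for some fixed $D<\infty$ and all $n$;
\item[(iii)] no policy with discrete $S_1$ is stabilizing, whatever its rate.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:pf-none}. The obstruction here lies in the first action, whereas in Theorem~\ref{thm:main} it recurs at every step. We next ask how fast the cost must grow in such cases.

\begin{theorem}[Growth of the cost]\label{thm:growth}
Let $g$ be a positive nondecreasing function on the positive integers.
\begin{itemize}
\item \emph{Converse:} If $\sum_n1/(ng(n))=\infty$, there is a time-invariant Markov system on standard Borel alphabets with $F_\infty=0$ in which every policy with discrete $S_1$ has $\limsup_nJ_n/g(n)=\infty$.
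\item \emph{Achievability:} If $\sum_n1/(ng(n))<\infty$, every system with $F_\infty<\infty$ has a deterministic policy with
\[
J_n+\frac1n\sum_{t=1}^n\EE[\ell(B_t)]=o(g(n)).
\]
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:pf-growth}. For example, average cost $O(\log n\,(\log\log n)^2)$ is attainable without shared randomness whenever $F_\infty<\infty$, while $O(\log n\,\log\log n)$ need not be.

\section{Special Cases and Examples}

\subsection{An exact tradeoff between bits and shared randomness}

Fix integers $1\le f\le r$ and let $m=2^{r-f}$. Let $W=(W^1,\dots,W^m)$ be a table of $m$ independent uniform $f$-bit words. Let $U=(j,W^j)$, where $j$ is uniform on $[m]$ and independent of $W$. Label the values of $W$ and of $U$ by distinct real numbers, and let $Q$ be the resulting law.

\begin{proposition}[Table plants]\label{prop:table}
For this $Q$, the plant of Theorem~\ref{thm:main} has
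\[
F_\infty=f,\qquad R_\infty(\rho)=\max\{f,\ r-\rho\}.
\]
Moreover, there is $D<\infty$ such that, at every horizon, a deterministic code with $f$ bits per step has average cost at most $D$.
\end{proposition}

The proof is given in Section~\ref{sec:pf-examples}. For $f=1$, one bit per step suffices at every finite horizon, while a single policy without shared randomness needs $r$ bits per step. Thus the infinite-horizon version of~\eqref{eq:ack} already fails at $r=6$. Taking $r=f^2$ shows that the ratio $R_\infty(0)/F_\infty$ is unbounded in the high-information regime too, where the finite-horizon ratio tends to one.

\subsection{Fully actuated plants}

The examples above never forget their past. When a plant can be restarted, the bound of~\cite{ACK} does extend. The following class includes the linear and quadratic dynamics used for illustration there, when they are driven by Gaussian noise and real actions.

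\begin{proposition}[Restartable plants]\label{prop:restart}
Let $X_{t+1}=a(X_t)+U_t+W_t$ in $\RR^k$, with cost $\|x\|^2+\|u\|^2$. Assume that $a$ is measurable with at most polynomial growth, the $W_t$ are i.i.d.\ $\mc N(0,\Sigma)$ with $\Sigma\succ0$, and $X_1$ has a bounded density with bounded support. Then
\[
R_\infty(0)\le F_{\rm stab}+\log(F_{\rm stab}+3.4)+2,
\]
and no shared randomness is needed.
\end{proposition}

The proof is given in Section~\ref{sec:pf-examples}.

\section{Proofs}

\subsection{A polynomial system that tests for a bounded density}\label{sec:monitor}

Both polynomial constructions contain the following five-dimensional subsystem, driven by a scalar $Y_t$. With $\eta_t=\tau_t\sigma_t^2$, set
\begin{equation}\label{eq:monitor}
\begin{aligned}
\tau_{t+1}&=\tau_t(1-\tau_t),\qquad \sigma_{t+1}=\sigma_t(1-\eta_t),\\
\alpha_{t+1}&=\alpha_t-\eta_t\beta_t,\qquad \beta_{t+1}=\beta_t+\eta_t\alpha_t,\\
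\xi_{t+1}&=\xi_t+\tfrac1{10}\bigl[\sigma_t^3-\bigl((Y_t-\alpha_t)^2+\sigma_t^4\bigr)\xi_t\bigr],
\end{aligned}
\end{equation}
starting from $(\tau_1,\sigma_1,\alpha_1,\beta_1,\xi_1)=(\frac12,1,1,0,0)$. The variable $\alpha_t$ sweeps across $[-1,1]$ ever more slowly. The filter $\xi_t$ resonates when $\alpha_t$ passes within about $\sigma_t^2$ of $Y_t$.

\begin{lemma}\label{lem:monitor}
The sequences $\tau_t,\sigma_t,\alpha_t,\beta_t$ are deterministic and bounded. Suppose that $Y_t\in[-1,1]$ and $|Y_t-Y|\le C_0\kappa^t$ almost surely, for constants $C_0<\infty$ and $\kappa<1$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $Y$ has a bounded density;
\item[(b)] $\sup_t\EE[\xi_t^2]<\infty$;
\item[(c)] $\limsup_n\frac1n\sum_{t\le n}\EE[\xi_t^2]<\infty$.
\end{itemize}
\end{lemma}

\emph{Step 1: The deterministic coordinates.}
The identity $1/\tau_{t+1}=1/\tau_t+1/(1-\tau_t)$ gives $t+1\le1/\tau_t\le2t$. Hence $0<\eta_t\le\frac12$ and $\sigma_t$ decreases. A positive limit of $\sigma_t$ would give $\sum\eta_t=\infty$, and then $\sigma_t=\prod_{s<t}(1-\eta_s)\to0$, a contradiction. So $\sigma_t\to0$, and the product formula now forces $\sum\eta_t=\infty$.

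Since $(1-\eta)^{-2}\le1+6\eta$ on $[0,\frac12]$, we have $\sigma_{t+1}^{-2}\le\sigma_t^{-2}+6\tau_t$. Therefore
\begin{equation}\label{eq:sigma}
\sigma_t^{-2}\le1+6\ln t .
\end{equation}
At each step $\alpha_t+i\beta_t$ is multiplied by $1+i\eta_t$. Its argument advances by $\arctan\eta_t$ and tends to infinity. As $\eta_1=\frac12$ and $\sum\eta_t^2<1$, its modulus lies in $[\sqrt5/2,2]$ for $t\ge2$. In particular, $|\alpha_{t+1}-\alpha_t|\le2\eta_t$.

\smallskip
\emph{Step 2: The filter tracks its equilibrium.}
Define
\[
k(d,\sigma)=\frac{\sigma^3}{d^2+\sigma^4},\qquad k_t=k(Y_t-\alpha_t,\sigma_t).
\]
For $0<\sigma\le1$, both partial derivatives of $k$ are at most $7\sigma^{-3}$ in absolute value. By~\eqref{eq:sigma}, $|k_{t+1}-k_t|=O((\ln t)^{3/2}/t)$, with a deterministic constant. The last line of~\eqref{eq:monitor} reads
\[
\xi_{t+1}-k_t=(1-\delta_t)(\xi_t-k_t),
\]
where $\delta_t=((Y_t-\alpha_t)^2+\sigma_t^4)/10\in[\sigma_t^4/10,1]$. Using~\eqref{eq:sigma} again,
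\[
|\xi_{t+1}-k_{t+1}|\le(1-\sigma_t^4/10)\,|\xi_t-k_t|+o(\sigma_t^4)
\]
and $\sum\sigma_t^4=\infty$. It follows that $|\xi_t-k_t|\to0$ uniformly. Replacing $Y_t$ by $Y$ changes $k_t$ by $O(\kappa^t\sigma_t^{-3})$. Hence
\begin{equation}\label{eq:track}
|\xi_t-k(Y-\alpha_t,\sigma_t)|\le\varepsilon_t
\end{equation}
almost surely, for a deterministic sequence $\varepsilon_t\to0$.

Since $\int_\RR k(x,\sigma)^2dx=\pi/2$ for every $\sigma>0$, \eqref{eq:track} shows that (a) implies (b). Clearly (b) implies (c).

\smallskip
\emph{Step 3: Every location is tested.}
Assume (c), so that $\sum_{t\le n}\EE[\xi_t^2]\le Dn$ for some $D$ and all $n$. Take $m$ large. Let $m'$ be the first time at which the argument of $\alpha_t+i\beta_t$ has advanced by at least $2\pi$ since time $m$. From $\eta\le2\arctan\eta$ we get $\sum_{t=m}^{m'-1}\eta_t\le15$. Since $1-\eta\ge e^{-2\eta}$,
\begin{equation}\label{eq:turn}
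e^{-30}\sigma_m\le\sigma_n\le\sigma_m\qquad(m\le n\le m').
\end{equation}
During $[m,m']$, the sequence $\alpha_t$ takes a value above $1$ and a value below $-1$. So for each $y\in[-1,1]$ there is $n\in[m,m']$ with $|\alpha_n-y|\le2\eta_n\le\sigma_n^2$.

For $n\le t\le2n$ we have $\sum_{s=n}^{t-1}\eta_s\le\sigma_n^2$. This gives $|\alpha_t-\alpha_n|\le2\sigma_n^2$ and $\sigma_n/2\le\sigma_t\le\sigma_n$. On the event $|Y-y|\le\sigma_n^2$, therefore,
\[
k(Y-\alpha_t,\sigma_t)\ge\frac{(\sigma_n/2)^3}{17\sigma_n^4}=\frac1{136\,\sigma_n}.
\]
By~\eqref{eq:track}, $\xi_t\ge1/(200\sigma_n)$ on this event throughout $[n,2n]$, once $m$ exceeds a threshold independent of $y$. Summing over this window gives
\[
\PP(|Y-y|\le\sigma_n^2)\le8\cdot10^4D\sigma_n^2 .
\]
Put $r_m=e^{-60}\sigma_m^2$. By~\eqref{eq:turn}, $\PP(|Y-y|\le r_m)\le C_1r_m$ for all $y\in[-1,1]$, with $C_1$ independent of $m$ and $y$. Cover any subinterval of $[-1,1]$ by intervals of radius $r_m$ and let $m\to\infty$. Its probability is then at most $C_1$ times its length, which proves (a). \hfill$\square$

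\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

The proof has four steps: we characterize the stabilizing laws, compute their directed information, bound the rate from below, and construct a code.

\smallskip
\emph{Step 1: The plant and its stabilizing laws.}
Let $\mc A\subset\RR^2$ be the support of $Q$, ordered arbitrarily. By interpolation, choose polynomials $p,\phi$ on $\RR^2$ with
\[
p(a)=Q(a),\qquad\phi(a)=\sum_{a'<a}Q(a')\qquad(a\in\mc A).
\]
The polynomial $\zeta(x)=\prod_{a\in\mc A}\|x-a\|^2$ is nonnegative and vanishes exactly on $\mc A$. Let the $W_t$ be i.i.d.\ with law $Q_W$, and write $A_t=(W_t,U_t)$. The state is
\[
X_t=(W_t,G_t,L_t,Y_t,\tau_t,\sigma_t,\alpha_t,\beta_t,\xi_t).
\]
It obeys~\eqref{eq:monitor} and
\begin{equation}\label{eq:plant}
\begin{aligned}
G_{t+1}&=2G_t+\zeta(A_t),& G_1&=0,\\
L_{t+1}&=L_t\,p(A_t),& L_1&=1,\\
Y_{t+1}&=Y_t+L_t\,\phi(A_t),& Y_1&=0.
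\end{aligned}
\end{equation}

We claim that a kernel or policy is stabilizing if and only if there is $K<\infty$ with
\begin{equation}\label{eq:dom}
P_{A_{[n]}}\le K\,Q^{\otimes n}\qquad\text{for all }n.
\end{equation}

When every $A_t$ lies in $\mc A$, the last two lines of~\eqref{eq:plant} perform arithmetic coding. The interval $[Y_{n+1},Y_{n+1}+L_{n+1}]$ is determined by $A_{[n]}$ and has length $Q^{\otimes n}(A_{[n]})\le\kappa^n$, where $\kappa=\max_aQ(a)<1$. These intervals are nested in $n$, and for fixed $n$ they tile $[0,1]$. Thus $Y_t$ converges to a limit $Y$, and Lemma~\ref{lem:monitor} applies.

Suppose the kernel or policy is stabilizing. Since $G_s\ge2^{s-t-1}\zeta(A_t)$ for $s>t$, we must have $A_t\in\mc A$ almost surely. By Lemma~\ref{lem:monitor}, $Y$ has a density bounded by some $K$. The event $A_{[n]}=a_{[n]}$ confines $Y$ to an interval of length $Q^{\otimes n}(a_{[n]})$, which gives~\eqref{eq:dom}.

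Conversely, assume~\eqref{eq:dom}. Then $A_t\in\mc A$ almost surely, so the action and all coordinates other than $\xi_t$ are uniformly bounded. The level-$n$ intervals that meet a given interval $\mc I$ have total length at most $|\mc I|+2\kappa^n$. Letting $n\to\infty$ gives $\PP(Y\in\mc I)\le K|\mc I|$. Lemma~\ref{lem:monitor} yields $\sup_t\EE[c(X_t,U_t)]<\infty$. This proves the claim and (i).

\smallskip
\emph{Step 2: Directed information.}
Under~\eqref{eq:dom}, every function $\psi$ on $\mc A$ satisfies
\begin{equation}\label{eq:lln}
\EE\Bigl|\sum_{t=1}^n\psi(A_t)-n\,\EE_Q[\psi]\Bigr|\le K\sqrt{n\operatorname{Var}_Q(\psi)} .
\end{equation}
The relative entropy of $P_{A_{[n]}}$ with respect to $Q^{\otimes n}$ lies in $[0,\log K]$. Taking $\psi=-\log Q$ therefore gives
\begin{equation}\label{eq:ent}
H(A_{[n]})=nH(W,U)+O(\sqrt n).
\end{equation}
The same argument for the marginal gives $H(U_{[n]})=nH(U)+O(\sqrt n)$.

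Given $U_{[t-1]}$, the histories $X_{[t]}$ and $W_{[t]}$ determine each other. Also, the noise after time $t$ is independent of $A_{[t]}$. Hence
\begin{align*}
I(X_{[n]}\to U_{[n]})&=\sum_{t=1}^nI(W_{[n]};U_t\mid U_{[t-1]})\\
&=I(W_{[n]};U_{[n]})=nI(W;U)+O(\sqrt n).
\end{align*}
The memoryless kernel $Q_{U|W}$ satisfies~\eqref{eq:dom}, so stabilizing kernels exist. This proves (ii).

\smallskip
\emph{Step 3: Converse.}
Consider a stabilizing policy with rate $R<\infty$ and randomness rate at most $\rho$. All entropies below are then finite. Put
\[
V_t=(A_{[t-1]},S_{[t]},B_{[t]}).
\]
The controller draws $U_t$ from a kernel that depends only on $V_t$, so $W_t-V_t-U_t$. The noise $W_t$ is independent of $(A_{[t-1]},S_{[t]},B_{[t-1]})$. With the prefix condition, this gives
\begin{equation}\label{eq:c1}
H(W)-H(W_t|V_t)\le H(B_t|B_{[t-1]},S_{[t]})\le\EE[\ell(B_t)].
\end{equation}
Expanding the joint entropy in the order $S_1,B_1,A_1,S_2,B_2,A_2,\dots$ gives
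\begin{equation}\label{eq:c2}
H(A_{[n]})\le H(S_{[n]})+\sum_{t=1}^n\EE[\ell(B_t)]+\sum_{t=1}^nH(A_t|V_t).
\end{equation}
These inequalities hold even though the encoder can read past actions from the state.

Let $\mc P$ be the compact set of product laws on $\RR^2$ supported in $\mc A$. The conditional law $P_{A_t|V_t}$ is a random element of $\mc P$. Let $\mu_n$ be its distribution, averaged over $t\in[n]$, and let $\mu$ be a weak limit point of $(\mu_n)$. By~\eqref{eq:lln}, $\mu$ has barycenter $Q$. Entropy is continuous on $\mc P$, so~\eqref{eq:ent}--\eqref{eq:c2} imply
\begin{align*}
H(W)-\int H(\pi_W)\,\mu(d\pi)&\le R,\\
H(W,U)-\int H(\pi)\,\mu(d\pi)&\le R+\rho .
\end{align*}
By Carath\'eodory's theorem, a finitely supported measure on $\mc P$ has the same barycenter and the same two integrals. Draw $V$ from that measure and $(W,U)$ from the product law $V$. Then $(W,U)\sim Q$, $W-V-U$, $I(W;V)\le R$, and $I(W,U;V)\le R+\rho$. Hence $R\ge C_Q(\rho)$.

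\smallskip
\emph{Step 4: Achievability.}
We construct a policy under which the $A_t$ are exactly i.i.d.\ with law $Q$. It is stabilizing by Step~1.

Let $V$ attain~\eqref{eq:C}. Lemma~\ref{lem:sfrl} gives $V=\varphi(W,Z)$ with $Z\perp W$ and
\begin{equation}\label{eq:vz}
H(V|Z)\le I(W;V)+\log\bigl(I(W;V)+3.4\bigr)+1 .
\end{equation}
Replacing $Z$ by the function $\varphi(\cdot,Z)$ leaves $H(V|Z)$ unchanged, so we may assume that $Z$ has a finite alphabet $\mc Z$. Draw $U$ from $P_{U|V}$, and put $A=(W,U)$. Then
\[
\Delta:=I(Z;A)=I(Z;U|W)=I(V;U|W)=I(A;V)-I(W;V).
\]

Divide time into blocks of length $N$. We maintain the following invariant: as each block begins, both terminals obtain a \emph{key} $Z_{[N]}\sim P_Z^{\otimes N}$ that is independent of all earlier pairs $A_t$ and of the coming noise. For the first block, the encoder draws the key and transmits it, which does not affect the rate.

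At step $t$ of a block, the encoder sends $\varphi(W_t,Z_t)$ using a Shannon code for $P_{V|Z=Z_t}$. The controller decodes it and draws $U_t$ from $P_{U|V}$. This takes at most $H(V|Z)+1$ bits on average and involves no delay. The pairs $(Z_t,A_t)$ of the block are i.i.d.\ copies of $(Z,A)$, independent of the pairs $A_t$ of earlier blocks.

It remains to renew the key. Fix $\varepsilon>0$, let $M$ consist of $\lceil N(\Delta+3\varepsilon)\rceil$ fresh fair bits, and put $\Gamma=(Z_{[N]},M)$. We claim that there are maps $h=h_N$ into $\mc Z^N$ with
\begin{equation}\label{eq:hash}
\EE\bigl\|P_{h(\Gamma)|A_{[N]}}-P_Z^{\otimes N}\bigr\|_1\to0\qquad(N\to\infty).
\end{equation}

To prove this, choose the values $h(\gamma)$ independently from $P:=P_Z^{\otimes N}$. Let $\mc T\subset\mc Z^N$ be a typical set, with $|\mc T|\le2^{N(H(Z)+\varepsilon)}$ and $P(\mc T)\to1$. Fix a value of $A_{[N]}$, and let $\pi$ be the conditional law of $\Gamma$. Call $\gamma$ \emph{light} if $\pi(\gamma)\le\theta:=2^{-N(H(Z)+2\varepsilon)}$. Since $H(Z|A)=H(Z)-\Delta$, the law of large numbers shows that $\Gamma$ is light with probability tending to one, on average over $A_{[N]}$. For each $z$, the sum
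\[
\sum_{\gamma\text{ light}}\pi(\gamma)\bigl(1\{h(\gamma)=z\}-P(z)\bigr)
\]
has mean zero and variance at most $\theta P(z)$. By the Cauchy--Schwarz inequality, its expected absolute values add up over $z\in\mc T$ to at most $\sqrt{\theta|\mc T|}\le2^{-N\varepsilon/2}$. The values $z\notin\mc T$ contribute at most $2(1-P(\mc T))$. The $\gamma$ that are not light contribute at most twice their probability. Thus~\eqref{eq:hash} holds on average over $h$, and hence for some fixed $h$.

At the first step of the next block, the encoder knows $A_{[N]}$. Indeed, $\phi(A_t)=(Y_{t+1}-Y_t)/L_t$, and $\phi$ is injective on $\mc A$. Up to $\lfloor N\rho\rfloor$ bits of $M$ are supplied as shared randomness, and the encoder draws and sends the rest. Both terminals can now compute $h(\Gamma)$.

The encoder next uses a maximal coupling, conditionally on $A_{[N]}$, to draw a new key $Z'$. Given $A_{[N]}$, this key has law exactly $P$, and by~\eqref{eq:hash} it equals $h(\Gamma)$ with probability $1-o(1)$. The encoder sends one bit to say whether the two are equal. If they are not, it also sends $Z'$, using $\lceil N\log|\mc Z|\rceil$ bits. These bits precede the first codeword of the new block, and the combined codebook is prefix-free.

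The key $Z'$ is independent of $A_{[N]}$. The pair $(Z',A_{[N]})$ is a function of this block's variables and of fresh randomness, so it is independent of the pairs $A_t$ of earlier blocks. The invariant is therefore restored.

The randomness rate is at most $\rho$, and nothing is shared if $\rho=0$. The rate is at most
\[
H(V|Z)+1+[\Delta+3\varepsilon-\rho]^++o(1)\qquad(N\to\infty).
\]
Finally, $I(W;V)+[\Delta-\rho]^+=C_Q(\rho)$. Applying~\eqref{eq:vz} and letting $N\to\infty$ and $\varepsilon\to0$ gives the upper bound in~\eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:none}}\label{sec:pf-none}

We use the classical fact that a planar set of positive measure need not contain a product set of positive measure, even up to null sets~\cite{EO}. Our set is built from a Cantor set generated by quadratic maps, in the spirit of~\cite{Goncharov}.

\smallskip
\emph{Step 1: The plant.}
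The state consists of $W_t$, the five coordinates in~\eqref{eq:monitor}, and $(T_t,\theta_t,Y_t,E_t)$, which starts at $(1,\frac18,0,0)$ and obeys
\begin{gather*}
T_{t+1}=0,\qquad\theta_{t+1}=\theta_t/4,\qquad Y_{t+1}=Y_t+\tfrac12T_tU_t,\\
E_{t+1}=T_t(W_t-U_t)+(1-T_t)\,\chi_t(E_t),
\end{gather*}
where $\chi_t(e)=(2+\theta_t)e^2-1-\theta_t$. Thus $E_2=W_1-U_1$, and for $t\ge2$ we have $Y_t=U_1/2$ and $E_{t+1}=\chi_t(E_t)$.

Let $\mc K$ be the closed set of values of $E_2$ for which $|E_t|\le1$ at all times. If $|e|>1$, then $\chi_t(e)-1\ge4(|e|-1)$. Hence $E_t\to\infty$ whenever $E_2\notin\mc K$.

\smallskip
\emph{Step 2: The set $\mc K$ is large and contains no interval.}
Let $\omega(de)=de/\sqrt{1-e^2}$ on $[-1,1]$. The points of $[-1,1]$ that $\chi_t$ maps outside $[-1,1]$ form the gap $|e|<\sqrt{\theta_t/(2+\theta_t)}$. Its $\omega$-measure is
\[
2\arctan\sqrt{\theta_t/2}\le\sqrt{2\theta_t}=2^{-t}.
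\]
Each of the two remaining intervals is mapped monotonically onto $[-1,1]$. On them,
\[
1-\chi_t(e)^2\le(2+\theta_t)^2e^2(1-e^2)=\tfrac14\chi_t'(e)^2(1-e^2).
\]
So each branch expands $\omega$ by a factor of at least two.

It follows that taking a preimage under $\chi_t$ does not increase $\omega$-measure. Every point of $[-1,1]\setminus\mc K$ lands in the gap at some time $t\ge2$. The Lebesgue measure of this set is at most its $\omega$-measure, and so at most $\sum_{t\ge2}2^{-t}=\frac12$.

If $\mc K$ contained an interval of positive length, each successive image of it would lie in one branch. The $\omega$-measures of these images would at least double at every step, which is impossible because $\omega$ is finite.

\smallskip
\emph{Step 3: Proof of (i) and (ii).}
Let $S_1$ be a sequence of i.i.d.\ uniform points of $[0,1]$. The encoder sends, in unary, the index of the first point $u$ with $W_1-u\in\mc K$, and the controller applies $U_1=u$. All later messages are empty and all later actions are zero.

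By Step~2, each point is accepted with probability at least $\frac12$, whatever the value of $W_1$. So $\EE[\ell(B_1)]\le2$, and the conditional density of $U_1$ given $W_1$ is at most $2$ on $[0,1]$. Lemma~\ref{lem:monitor} gives $D_0:=\sup_t\EE[c(X_t,U_t)]<\infty$. The total directed information is $I(W_1;U_1)\le1$, so $F_\infty=0$.

For each $n$, Markov's inequality provides a value of $S_1$ given which the mean length is at most $6$ and the average cost up to time $n$ is at most $3D_0$. Fixing this value proves (ii).

\smallskip
\emph{Step 4: Proof of (iii).}
Suppose a policy with discrete $S_1$ is stabilizing. By Step~1 and Fatou's lemma, $W_1-U_1\in\mc K$ almost surely. Hence $U_1/2\in[-1,1]$, and Lemma~\ref{lem:monitor} shows that $U_1$ has a bounded density.

Condition on a value of $(S_1,B_1)$ that has positive probability. Then $W_1$ and $U_1$ are independent, and both have bounded densities. The density of $W_1-U_1$ is a convolution of two square-integrable functions, so it is continuous. It is therefore positive on some open interval. As $\mc K$ is closed and contains no interval, $W_1-U_1\notin\mc K$ with positive probability, a contradiction. \hfill$\square$

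\subsection{Proofs of Proposition~\ref{prop:shared} and Theorem~\ref{thm:growth}}\label{sec:pf-growth}

\subsubsection{Proposition~\ref{prop:shared}}
Each $I_t=I(X_{[t]};U_t|U_{[t-1]})$ is finite. As in~\cite[Sec.~IV-B]{ACK}, apply Lemma~\ref{lem:sfrl} at every stage, with independent auxiliary variables $Z_t$. By induction, the actions $U_t=\varphi_t(X_{[t]},U_{[t-1]},Z_t)$ reproduce the given state-action law. Set $S_t=Z_t$, and send $U_t$ with a Shannon code for its law given $(U_{[t-1]},Z_t)$. Then $\EE[\ell(B_t)]\le I_t+\log(I_t+3.4)+2$. Averaging over $t$ and applying Jensen's inequality completes the proof. \hfill$\square$

\subsubsection{Achievability in Theorem~\ref{thm:growth}}
By Cauchy condensation, $\sum_n1/(ng(n))$ converges if and only if $\sum_k1/g(2^k)$ does. Apply Proposition~\ref{prop:shared} to a stabilizing kernel with finite information rate. With $S=(S_t)_{t\ge1}$, define
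\[
a_n(S)=\frac1n\sum_{t=1}^n\EE[c(X_t,U_t)+\ell(B_t)\mid S].
\]
Then $\sup_n\EE[a_n(S)]<\infty$, so $\sum_ka_{2^{k+1}}(S)/g(2^k)$ has finite mean. Fix a value $s$ at which this series converges. For $2^k\le n<2^{k+1}$,
\[
a_n(s)/g(n)\le2a_{2^{k+1}}(s)/g(2^k)\to0 .
\]
Since $S$ is independent of the randomness driving the system, $a_n(s)$ is the performance of the deterministic policy obtained by setting $S=s$.

\subsubsection{Converse in Theorem~\ref{thm:growth}}
Partition the positive integers into consecutive finite blocks $\mc I_1,\mc I_2,\dots$ with
\[
\Lambda_i:=\sum_{k\in\mc I_i}\frac1{g(2^{k+1})}\ge8^i .
\]
Let $q_i(k)=1/(\Lambda_ig(2^{k+1}))$, a probability law on $\mc I_i$.

Form a random set $\Omega$ of positive integers by including each $k\in\mc I_i$ independently with probability $4^{-i-1}$. Then condition on the event that $q_i(\Omega\cap\mc I_i)\le2^{-i-1}$ for all $i$. By Markov's inequality and the union bound, this event has probability at least $\frac12$.

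An action is a sequence $u=(u^i)\in\prod_i\mc I_i$. Call it \emph{valid} if no $u^i$ lies in $\Omega$. The initial state is $(1,\Omega,u_*)$ for a fixed $u_*$, and $X_t=(t,\Omega,U_1)$ for $t\ge2$. This is a time-invariant Markov system. The cost is zero at time $1$. For $t\ge2$, let $k=\lfloor\log t\rfloor$, let $\mc I_i$ be its block, and let the cost be
\[
t^2g(t)\,1\{U_1\text{ is not valid}\}+1\{U_1^i=k\}/q_i(k).
\]

Under $q=\bigotimes_iq_i$, an action is valid with probability at least $\frac12$ for every $\Omega$. Draw $U_1$ from $q$ conditioned on validity, and keep later actions constant. The conditional law of $U_1$ is at most $2q$. So the total directed information is at most one bit, and each stage has expected cost at most $2$. Hence $F_\infty=0$.

Now take a policy with discrete $S_1$. If $U_1$ is invalid with positive probability, then $J_n/g(n)\to\infty$. Otherwise, fix a value of $(S_1,B_1)$ with probability $p>0$, and let $\mc T_i$ be the support of $U_1^i$ given that value. Conditionally on it, $U_1$ and $\Omega$ are independent, so $\Omega\cap\mc T_i=\emptyset$ almost surely. Therefore $p\le2(1-4^{-i-1})^{|\mc T_i|}$, which gives $|\mc T_i|\le4^{i+1}\ln(2/p)$.

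Some $k\in\mc I_i$ has $\PP(U_1^i=k)\ge p/|\mc T_i|$. At $n=2^{k+1}$, the $2^k$ stages with $\lfloor\log t\rfloor=k$ give
\[
J_n\ge\frac12\cdot\frac p{|\mc T_i|}\cdot\Lambda_i\,g(n)\ge\frac{p\,2^i}{8\ln(2/p)}\,g(n).
\]
Letting $i\to\infty$ completes the proof. \hfill$\square$

\subsection{Proofs of Propositions~\ref{prop:table} and~\ref{prop:restart}}\label{sec:pf-examples}

\subsubsection{Proposition~\ref{prop:table}}
Here $H(W,U)=mf+\log m$ and $I(W;U)=f$, so $F_\infty=f$.

Consider a product law supported in $\mc A$ whose action marginal has $s\ge1$ atoms. These atoms have distinct indices $j$, and they fix $s$ entries of the table. The entropy of the law is therefore at most
\[
\log s+(m-s)f\le(m-1)f .
\]
Thus $W-V-U$ implies $I(W,U;V)\ge f+\log m=r$. It also implies $I(W;V)\ge f$, by data processing. Theorem~\ref{thm:main} gives $R_\infty(\rho)\ge\max\{f,r-\rho\}$.

For the reverse inequality, we may assume that $\rho\le r-f$. At time $t$, take $\lfloor t\rho\rfloor-\lfloor(t-1)\rho\rfloor$ of the $r-f$ bits of the index $j_t$ from fresh shared randomness. The encoder draws the remaining bits and sends them together with the word $W_t^{j_t}$. The pairs $A_t$ are then i.i.d.\ with law $Q$, and the rate is $r-\rho$.

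For $\rho=r-f$, this policy sends $f$ bits per step and has $D:=\sup_t\EE[c(X_t,U_t)]<\infty$. At any horizon $n$, some value of $j_{[n]}$ has conditional average cost at most $D$. Fixing it gives the deterministic code. \hfill$\square$

\subsubsection{Proposition~\ref{prop:restart}}
Assume that $F_{\rm stab}<\infty$, and let $R$ exceed the stated bound. By~\cite[Prop.~2]{ACK}, there is $D<\infty$ such that every large $n$ admits a horizon-$n$ policy, without shared randomness, of rate at most $R$ and average cost at most $D$. Let $c_t$ be its expected stage costs. Some $m\in[n-\sqrt n,n-1]$ has $c_m+c_{m+1}=O(\sqrt n)$. Since $a(X_m)=X_{m+1}-U_m-W_m$, we also have $\EE\|a(X_m)\|^2=O(\sqrt n)$.

Run this policy for $m-1$ steps, and then make repeated attempts to restart. In an attempt at time $t$, the encoder sends an integer vector $v$ nearest to $a(X_t)$, using a prefix-free code of length $O(1+\|v\|)$. The controller applies $U_t=-v$. Thus $X_{t+1}=e+W_t$, where $e\in[-\frac12,\frac12]^k$ is known to the encoder.

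Let $\nu$ and $p_W$ be the densities of $X_1$ and $W_t$. There is $\delta>0$ with $\delta\nu(x)\le p_W(x-e)$ for all $x$ and all such $e$. The encoder begins its next message with a flag that announces success with probability $\delta\nu(X_{t+1})/p_W(X_{t+1}-e)$. Given the past, success has probability $\delta$. Given success, $X_{t+1}$ has density $\nu$ and is independent of the past. On success the terminals restart the horizon-$n$ policy, and on failure they make another attempt.

The first attempt has expected cost and length $O(\sqrt n)$. By polynomial growth of $a$, the $j$th attempt, $j\ge2$, contributes $O((1-\delta)^{j-2})$ to each. The cycles between restarts are therefore i.i.d. They have finite mean cost, finite mean duration of at least $n-\sqrt n$, and mean total message length at most $nR+O(\sqrt n)$. By the renewal--reward theorem, the resulting policy is stabilizing and has rate at most $R+O(n^{-1/2})$. Letting $n\to\infty$ and then decreasing $R$ proves the bound. \hfill$\square$

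\section{Conclusion}

The finite-horizon bound~\eqref{eq:ack} holds for every system, but in that generality it cannot be turned into a data-rate theorem unless the terminals share randomness. For the plants of Theorem~\ref{thm:main}, the stabilizing rate without shared randomness is Wyner's common information up to a logarithmic gap, and it can exceed the directed information by any amount. For the plant of Theorem~\ref{thm:none}, no rate suffices.

Both constructions store the past exactly, in coordinates that receive no additive noise. Proposition~\ref{prop:restart} shows that, under its assumptions, full actuation and nondegenerate Gaussian noise remove the effect. We do not know whether nondegenerate noise alone does so for underactuated polynomial plants.

\end{document}
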